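# Competitive Adaptive Scenario Clustering for Mixed-Integer Quantile Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer quantile minimization problems with $n$ non-negative variables, $T$ quantile terms that enter the objective monotonically, and $S$ scenarios with rational probabilities. Adaptive scenario clustering is known to solve these problems in finitely many iterations, possibly by separating all scenarios. We give a randomized variant that competes with the best clustering in hindsight. It draws possibly overlapping clusters from a dictionary of $m$ candidates, and its work between two MILP solves is polynomial in $m$, $n$, and $S$. After $O(K\log m\log S)$ solves, it has either terminated or matched the lower bound of any given $K$ candidates. If these candidates also rule out all solutions that fail the stopping test, it has terminated. For equiprobable scenarios, each MILP has $O(K(n+T)\log S)$ clusters with high probability. One dictionary covers all clusterings. Its size is polynomial if each quantile term has a bounded number of uncertain coefficients. In an oracle model with $T=1$ and dictionaries of polynomial size, both bounds are optimal up to logarithmic factors.

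*Key words and phrases.* Quantile Minimization, Mixed-Integer Optimization, Adaptive Clustering, Competitive Analysis.

## 1. Introduction

Grid operators and investors often judge a decision by its expected cost together with a quantile of its cost, the Value-at-Risk. The standard mixed-integer linear problem (MILP) for such an objective has one binary variable and one big-$M$ constraint per scenario. It is therefore natural to work with clusters of scenarios and to let the computed solutions indicate where more detail is needed.

Cattaruzza, Labbé, Petris, Roland, and Schmidt [6] do so in their adaptive scenario clustering algorithm (ASCA). Their Theorem 1 states that the ASCA finds an $\varepsilon$-optimal point after finitely many refinements if every iteration splits a cluster. The proof uses that all clusters eventually become singletons, so it gives no guarantee that the method benefits from the existence of a small clustering.

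Roland, Forel, and Vidal [10] develop an adaptive method for chance constraints based on the grouping relaxation of [1]. They find the smallest refinement that excludes the current solution, and they also merge groups. This is optimal for a single step, but their worst-case iteration bound is again of the order of the number of scenarios. Song and Luedtke [12] prove that small sufficient partitions exist for two-stage linear problems with simple recourse. Approximation guarantees for clusterings computed in advance are given in, e.g., [2]. To our knowledge, no method for quantile or chance-constrained problems has been shown to compete with the best clustering for the instance at hand.

We prove such a guarantee under the assumptions of Section 2. The number of iterations and the number of clusters are both linear in the size $K$ of an unknown benchmark clustering, which is composed of clusters from a given dictionary. The tolerance $\varepsilon=0$ is allowed. We change the ASCA in two respects: clusters are redrawn in every iteration, and they may overlap. For hierarchical dictionaries, ordinary partitions suffice. Randomness affects only the effort, and the returned optimality certificate is always valid. On a family of instances with $S$ scenarios, our method needs $O(\log^2 S)$ clusters with high probability. The methods of [6] and [10] need at least $S/2$ clusters on these instances, whichever refinement rule they use.

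Our tools have the following origins. Sampling with multiplicative weights is due to Clarkson [7], and Brönnimann and Goodrich [3] use it to compete with a smallest hitting set. A quantile leads to a partial covering condition, which we treat with residual inequalities as in [5, 15]. Gupta and Levin [8] combine such inequalities with multiplicative updates and sampling for online submodular cover. We also use the symmetrization argument of [14]. The main step here is a sampling estimate that yields an inequality of small weight for all decisions and all quantile terms simultaneously. This estimate does not depend on the size of the dictionary.

Section 2 states the problem. Section 3 introduces overlapping clusters and proves the sampling estimate. Section 4 contains the algorithm, the main theorem, and its consequences for the two applications of [6]. Lower bounds follow in Section 5, and we conclude in Section 6.

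## 2. Problem Statement

For $t\in\mathcal T=\{1,\dots,T\}$, let $\mathcal S_t$ be pairwise disjoint finite scenario sets. A scenario $s\in\mathcal S_t$ has a cost vector $c^s\in\mathbb R^n$ and a probability $p^s>0$, where $p(\mathcal S_t)=1$. For $\tau\in(0,1]$, the $\tau$-quantile of the cost is

$$Q_t(x)=\min\bigl\{q\in\mathbb R: p(\{s\in\mathcal S_t:(c^s)^\top x\le q\})\ge\tau\bigr\}.$$

With $\alpha\in[0,1]$ and $\bar c_t=\sum_{s\in\mathcal S_t}p^sc^s$, the problem of [6] reads

$$v^*=\min_{x\in X}\ v(x),\qquad v(x)=\alpha\sum_{t\in\mathcal T}\bar c_t^\top x+(1-\alpha)\sum_{t\in\mathcal T}f(Q_t(x)).\tag{1}$$

We make the following assumptions throughout.

- The set $X\subseteq\mathbb R^n_{\ge0}$ is non-empty and may involve integrality constraints. Non-negativity is also needed for the lower bound in [6, Proposition 7].
- The function $f$ is non-decreasing. It may also depend on $t$ and $x$, which we suppress in the notation.
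- Problem (1) and the relaxations below attain their minima. This holds, e.g., if $X$ is compact and $f$ is continuous.
- The probabilities in $\mathcal S_t$ are rational with a common denominator $N_t$.

We write $S=\sum_t|\mathcal S_t|\ge2$ and $N=\sum_tN_t\ge S$. For equiprobable scenarios, we take $N=S$. Our bounds involve the quantity

$$H=\min\{\ln|X|,\ n\ln(3N)\}+2T\ln(3N).\tag{2}$$

Thus, $H=O((n+T)\log N)$ in general, and $H=O(n+T\log N)$ if all variables are binary.

## 3. Overlapping Clusters and Valid Inequalities

A *cluster* is a non-empty set $\gamma\subseteq\mathcal S_t$ for some $t$. As in the minimum scenario clustering (MSC) of [6], its cost vector $c^\gamma$ is the componentwise minimum of the vectors $c^s$, $s\in\gamma$.

Let $\mathcal C$ be any set of clusters. For $s\in\mathcal S_t$, we define

$$L^s_{\mathcal C}(x)=\max\bigl\{(c^\gamma)^\top x:\ s\in\gamma,\ \gamma\in\mathcal C\cup\{\mathcal S_t\}\bigr\}.$$

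Let $Q_t^{\mathcal C}(x)$ be the $\tau$-quantile of these values, and let $v_{\mathcal C}$ be the objective in (1) with $Q_t^{\mathcal C}$ in place of $Q_t$. If $\mathcal C$ partitions every $\mathcal S_t$, then $v_{\mathcal C}$ is the MSC objective with the exact expectation term.

**Proposition 1.** *We have $v_{\mathcal C}\le v$ on $X$. Moreover, $Q_t^{\mathcal C}(x)$ is the smallest $q_t$ for which the system*

$$\begin{aligned}
&q_t\ge(c^{\mathcal S_t})^\top x,\qquad \sum_{s\in\mathcal S_t}p^sz^s\ge\tau,\qquad z\in[0,1]^{\mathcal S_t},\\
&y^\gamma\in\{0,1\},\qquad y^\gamma=1\ \Rightarrow\ q_t\ge(c^\gamma)^\top x,\qquad z^s\le y^\gamma\quad(s\in\gamma)
\end{aligned}\tag{3}$$

*is feasible, where $\gamma$ ranges over the clusters of $\mathcal C$ contained in $\mathcal S_t$.*

*Proof.* Since $x\ge0$, we have $L^s_{\mathcal C}(x)\le(c^s)^\top x$. Monotonicity of the quantile and of $f$ gives the first claim. For fixed $q_t\ge(c^{\mathcal S_t})^\top x$, it is best to set $y^\gamma=1$ whenever $(c^\gamma)^\top x\le q_t$. Then, $z^s$ can be $1$ if $L^s_{\mathcal C}(x)\le q_t$, and it must be $0$ otherwise. □

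For bounded $X$, the implications in (3) are big-$M$ constraints. Hence, $|\mathcal C|$ counts the additional binary variables and the big-$M$ constraints. The continuous variables $z$ remain in the model, but they can be eliminated if $\mathcal C$ is a partition.

We now describe what a set of clusters must do to raise a quantile. Given $(x,q)\in X\times\mathbb R^T$, we call a cluster $\gamma\subseteq\mathcal S_t$ *active* if $(c^\gamma)^\top x>q_t$. For a set $U$ of scenarios, we define the integer *residual*

$$\rho_t(U)=\lfloor(1-\tau)N_t\rfloor+1-N_t\,p(U\cap\mathcal S_t)\ \le\ N_t.$$

Let $V$ be the union of the active clusters of $\mathcal C$, and suppose that $q_t\ge(c^{\mathcal S_t})^\top x$. Then, $V\cap\mathcal S_t$ consists of the scenarios with $L^s_{\mathcal C}(x)>q_t$. Therefore,

$$Q_t^{\mathcal C}(x)>q_t\iff p(V\cap\mathcal S_t)>1-\tau\iff\rho_t(V)\le0.\tag{4}$$

The *score* of a cluster $\gamma\subseteq\mathcal S_t$ is the fraction of the residual that it covers:

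$$a(\gamma,U)=\begin{cases}\min\bigl\{1,\ N_t\,p(\gamma\setminus U)/\rho_t(U)\bigr\},&\text{if $\gamma$ is active and }\rho_t(U)>0,\\0,&\text{otherwise.}\end{cases}$$

**Proposition 2.** *Let $\mathcal A$ and $\mathcal C$ be sets of clusters, let $x\in X$, and set $q_t=Q_t^{\mathcal A}(x)$ for all $t$. Let $U$ be a union of active clusters of $\mathcal A$. If $Q_t^{\mathcal C}(x)>q_t$ holds for at least $g$ indices $t$, then*

$$\sum_{\gamma\in\mathcal C}a(\gamma,U)\ge g.\tag{5}$$

*Proof.* We have $q_t\ge(c^{\mathcal S_t})^\top x$, so (4) applied to $\mathcal A$ gives $\rho_t(U)>0$ for all $t$. Consider an index with $Q_t^{\mathcal C}(x)>q_t$. By (4), the union $V$ of the active clusters of $\mathcal C$ satisfies $\rho_t(V)\le0$. Thus,

$$\sum_{\gamma\in\mathcal C,\ \gamma\subseteq\mathcal S_t\text{ active}}N_t\,p(\gamma\setminus U)\ \ge\ N_t\,p((V\setminus U)\cap\mathcal S_t)\ \ge\ \rho_t(U).$$

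Either one of these clusters has score $1$, or no score is truncated. In both cases, their scores sum to at least $1$. Summing over the indices proves (5). □

The choice of $U$ matters. If we take all active clusters of $\mathcal A$, the residual may be so small that most clusters have score $1$. Then, (5) says little about $\mathcal C$. We show that some initial segment of a random sample gives a useful inequality, even if $(x,q)$ is chosen after the sample is known.

Given a sequence $\gamma_1,\dots,\gamma_B$ of clusters and a point $(x,q)$, let $U_k$ be the union of the active clusters among $\gamma_1,\dots,\gamma_k$. In particular, $U_0=\emptyset$.

**Proposition 3.** *Let $B\le S$, and let $\gamma_1,\dots,\gamma_B$ be drawn independently from a distribution $\pi$ on the clusters. Then,*

$$Z=\max_{(x,q)\in X\times\mathbb R^T}\ \sum_{k=1}^{B}\sum_\gamma\pi_\gamma\,a(\gamma,U_{k-1})$$

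*satisfies $\mathbb E[e^{Z/3}]\le e^H$.*

*Proof.* The maximum exists because there are only finitely many sets of active clusters. Let $\gamma'_1,\dots,\gamma'_B$ be an independent copy of the sample, and set

$$A(x,q)=\sum_{k=1}^Ba(\gamma_k,U_{k-1}),\qquad A'(x,q)=\sum_{k=1}^Ba(\gamma'_k,U_{k-1}).$$

In both sums, $U_k$ is formed from the unprimed clusters.

We first bound $A$. Fix $t$ and consider the steps with an active cluster $\gamma_k\subseteq\mathcal S_t$. A step that changes the residual from $\rho$ to $\rho'>0$ has score $1-\rho'/\rho\le\ln(\rho/\rho')$. Positive residuals lie in $[1,N_t]$, so these scores sum to at most $\ln N_t$. The step that makes the residual non-positive contributes $1$, and later steps contribute $0$. Hence, for every sample and every $(x,q)$,

$$A(x,q)\le\sum_{t\in\mathcal T}(1+\ln N_t)\le T\ln(3N).\tag{6}$$

Next, we generate the two samples as follows. We draw $B$ pairs of independent clusters and toss a fair coin for the $k$th pair to decide which member is $\gamma_k$. Let us condition on the pairs. The sums $A$ and $A'$ depend on $(x,q)$ only through the *pattern* that records which of the $2B$ clusters are active.

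For fixed $x$, there are at most $(2B+1)^T$ patterns. Moreover, a cluster is active if and only if a linear form in $(x,q)\in\mathbb R^{n+T}$ is positive. Homogeneous open halfspaces in $\mathbb R^{n+T}$ have VC dimension $n+T$. By Sauer's lemma [11], they induce at most $(2B+1)^{n+T}$ patterns on $2B$ vectors. Since $2B+1\le3N$, the number of patterns is at most

$$\min\{|X|,(3N)^n\}\,(3N)^T=e^{H-T\ln(3N)}.\tag{7}$$

Fix a pattern. The first $k-1$ coins determine $U_{k-1}$ and thus the scores $u,u'\in[0,1]$ of the two members of the $k$th pair. The conditional expectation of $\exp\bigl(a(\gamma'_k,U_{k-1})/3-a(\gamma_k,U_{k-1})\bigr)$ equals

$$\tfrac12\bigl(e^{u/3-u'}+e^{u'/3-u}\bigr).$$

This function is convex in $(u,u')$. Its values at the vertices of $[0,1]^2$ are $1$, $(e^{1/3}+e^{-1})/2$, and $e^{-2/3}$, so it is at most $1$. Taking conditional expectations successively gives $\mathbb E[e^{A'/3-A}]\le1$. By (6), we obtain $\mathbb E[e^{A'/3}]\le e^{T\ln(3N)}$ for the fixed pattern. Summing over the patterns counted in (7) and averaging over the pairs yields

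$$\mathbb E\Bigl[\max_{(x,q)}e^{A'(x,q)/3}\Bigr]\le e^H.$$

Finally, $Z=\max_{(x,q)}\mathbb E[A'(x,q)\mid\gamma_1,\dots,\gamma_B]$. The claim now follows from Jensen's inequality. □

## 4. A Competitive Adaptive Scenario Clustering Approach

A *dictionary* $\mathcal D$ is a set of $m$ clusters that contains all singletons. It may, e.g., consist of the nodes of several hierarchical clusterings. Algorithm 1 keeps a weight for each of these candidates, samples a relaxation, and raises the weights according to an inequality of type (5). If the total weight becomes large, it doubles the sample size and resets the weights.

**Algorithm 1: Adaptive scenario clustering by reweighting.**

*Input:* A dictionary $\mathcal D$ and a tolerance $\varepsilon\in[0,1)$.

1. Set $v_{\rm LB}\leftarrow-\infty$, $v_{\rm UB}\leftarrow+\infty$, and $B\leftarrow1$.
2. If $B\ge S$, solve Problem (1) and return its solution. Otherwise, set $w_\gamma\leftarrow1$ for all $\gamma\in\mathcal D$.
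3. Draw $\gamma_1,\dots,\gamma_B$ independently with probabilities $w_\gamma/w(\mathcal D)$, and set $\mathcal A\leftarrow\{\gamma_1,\dots,\gamma_B\}$.
4. Compute a minimizer $x$ of $v_{\mathcal A}$ over $X$, and set $v_{\rm LB}\leftarrow\max\{v_{\rm LB},v_{\mathcal A}(x)\}$. If $v(x)<v_{\rm UB}$, set $x_{\rm UB}\leftarrow x$ and $v_{\rm UB}\leftarrow v(x)$.
5. If $v_{\rm UB}-\varepsilon|v_{\rm UB}|\le v_{\rm LB}$, return $x_{\rm UB}$.
6. Set $q_t\leftarrow Q_t^{\mathcal A}(x)$ for all $t$. Choose $U\in\{U_0,\dots,U_{B-1}\}$ that minimizes $\sum_{\gamma\in\mathcal D}w_\gamma\,a(\gamma,U)$.
7. Set $w_\gamma\leftarrow w_\gamma(1+a(\gamma,U))$ for all $\gamma\in\mathcal D$.
8. If $w(\mathcal D)<m^2$, go to Line 3. Otherwise, set $B\leftarrow2B$ and go to Line 2.

Each optimization over $X$ counts as one iteration. The solve in Line 2 uses $S$ clusters. Apart from these solves, an iteration needs a number of operations that is polynomial in $m$, $n$, and $S$.

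A good lower bound does not by itself provide a good feasible point. We therefore call a set $\mathcal C$ of clusters *$\varepsilon$-decisive* if

$$x\in X,\quad v_{\mathcal C}(x)\le v^*\quad\Longrightarrow\quad v(x)-\varepsilon|v(x)|\le v_{\mathcal C}(x).\tag{8}$$

For $\varepsilon=0$, this says that the relaxation has the same optimal value and the same optimal solutions as (1). The set of all singletons is always $\varepsilon$-decisive.

The theorem also has a parameter $g$ that trades accuracy for size. Its main case is $g=1$. For larger $g$, we use the largest possible error in a single quantile term,

$$W=(1-\alpha)\sup_{t\in\mathcal T,\,x\in X}\Bigl(f(Q_t(x))-f\bigl((c^{\mathcal S_t})^\top x\bigr)\Bigr).$$

For $g=1$, we read $(g-1)W$ as $0$ even if $W=\infty$.

**Theorem 1.** *Under the assumptions of Section 2, Algorithm 1 always terminates with a point $x\in X$ such that $v(x)-v^*\le\varepsilon|v(x)|$.*

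*Moreover, let $1\le g\le K$ be integers, and let $\mathcal C\subseteq\mathcal D$ be any set of at most $K$ clusters. Then, every run has an iteration*

$$j^*\le1+\Bigl\lceil\frac{2K}{g}\log_2m\Bigr\rceil\,\lceil\log_2S\rceil\tag{9}$$

*with the following properties.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$, each of the first $j^*$ iterations uses at most*

$$26\,\frac{KH}{g}+10\ln\frac1\delta\tag{10}$$

*clusters.*

*(b) In iteration $j^*$, the algorithm terminates or reaches $v_{\rm LB}\ge\min_{x\in X}v_{\mathcal C}(x)-(g-1)W$.*

*(c) If $g=1$ and $\mathcal C$ is $\varepsilon$-decisive, the algorithm terminates in iteration $j^*$.*

Note that the algorithm knows none of $\mathcal C$, $K$, $g$, $H$, and $\delta$.

*Proof.* We call an iteration *deficient* if the algorithm does not terminate in it and its iterate satisfies $Q_t^{\mathcal C}(x)>Q_t^{\mathcal A}(x)$ for at least $g$ indices $t$. Let $j^*$ be the first iteration that is not deficient. A *phase* consists of the iterations with a common value $B<S$. We set $P=\lceil(2K/g)\log_2m\rceil$.

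Since $1+a\ge2^a$ for $a\in[0,1]$, Proposition 2 shows that a deficient iteration multiplies $\prod_{\gamma\in\mathcal C}w_\gamma$ by at least $2^g$. After $P$ deficient iterations in one phase, this product is at least $m^{2K}$. Some weight is then at least $m^2$, and the phase ends. There are at most $\lceil\log_2S\rceil$ phases, followed by at most one solve in Line 2. This proves that $j^*$ exists and satisfies (9).

For (a), let $B^*$ be the smallest power of two with

$$B^*\ge13KH/g+5\ln(1/\delta).$$

It is smaller than (10). If $B^*\ge S$, there is nothing to show. Otherwise, a model with more than $B^*$ clusters can occur by iteration $j^*$ only if the phase with $B=B^*$ is completed and consists of deficient iterations. In this event, $w(\mathcal D)$ grows from $m$ to at least $m^2$ within $P$ iterations.

Let $Z_i$ be the quantity of Proposition 3 for the $i$th iteration of this phase, and let $Z_i=0$ if this iteration does not take place. Conditional on the past, we have $\mathbb E[e^{Z_i/3}]\le e^H$. By the choice of $U$ in Line 6, the iteration multiplies $w(\mathcal D)$ by at most $1+Z_i/B^*\le e^{Z_i/B^*}$. The event above thus implies $\sum_{i=1}^PZ_i\ge B^*\ln m$. By Markov's inequality, its probability is at most

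$$\exp\bigl(PH-\tfrac13B^*\ln m\bigr).$$

Since $K\ge g$ and $m\ge2$, we have $P\le3(K/g)\log_2m\le\frac{13}{3}(K/g)\ln m$. The exponent is therefore at most $-\frac53\ln(m)\ln(1/\delta)\le-\ln(1/\delta)$. This proves (a).

Suppose now that the algorithm does not terminate in iteration $j^*$. Its iterate $x$ then satisfies $Q_t^{\mathcal C}(x)\le Q_t^{\mathcal A}(x)$ for all but at most $g-1$ indices. For every index, both quantiles lie between $(c^{\mathcal S_t})^\top x$ and $Q_t(x)$. Together with Proposition 1, this gives

$$v_{\mathcal C}(x)-(g-1)W\le v_{\mathcal A}(x)\le v_{\rm LB}\le v^*,\tag{11}$$

which proves (b).

Under the assumptions of (c), Inequality (11) and Condition (8) imply $v(x)-\varepsilon|v(x)|\le v_{\rm LB}$. The map $u\mapsto u-\varepsilon|u|$ is increasing, and $v_{\rm UB}\le v(x)$. Hence, the test in Line 5 succeeds, which is a contradiction. This proves (c).

Applying (c) to the set of all singletons shows that every run terminates. The accuracy of the returned point follows from $v_{\rm LB}\le v^*$. □

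The bound (10) does not depend on $m$, and (9) depends on $m$ only logarithmically. Hence, we can compete with all clusterings at once.

**Corollary 1.** *Suppose that at most $r\ge1$ cost coefficients vary within each set $\mathcal S_t$. There is a dictionary with $m\le2S^r$ for which Theorem 1 holds for every set $\mathcal C$ of at most $K$ clusters, whether or not it is contained in $\mathcal D$. In particular, if some partition with $K$ clusters is $\varepsilon$-decisive, Algorithm 1 terminates after $O(Kr\log^2S)$ iterations. With probability at least $1-\delta$, it uses $O(KH+\log(1/\delta))$ clusters in each of them. For fixed $r$, the work between two solves is polynomial.*

*Proof.* The closure of a cluster $\gamma\subseteq\mathcal S_t$ is $\{s\in\mathcal S_t:c^s\ge c^\gamma\}$. It contains $\gamma$ and has the same cost vector. Let $\mathcal D$ consist of all closures and all singletons. There are at most $|\mathcal S_t|^r$ cost vectors of clusters in $\mathcal S_t$, so $m\le S^r+S$. Replacing the clusters of $\mathcal C$ by their closures does not decrease $v_{\mathcal C}$ at any point. It therefore preserves (8) as well. □

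The following example shows that the gain over the earlier methods can be exponential.

**Example 1.** Let $T=1$, $\alpha=0$, $f(q)=q$, and $X=\{e_1,\dots,e_n\}$ with $n\ge2$. The scenarios are the $S=2^n$ vectors in $\{0,1\}^n$, all with the same probability. Let $\tau=1/2+1/S$ and $\varepsilon<1/2$. Then, $v(e_i)=1$ for all $i$.

The $n$ clusters $\Gamma_i=\{s:c^s_i=1\}$ form a $0$-decisive set. The dictionary of Corollary 1 has $m\le2S$, and $H=O(n)$. Algorithm 1 thus terminates after $O(\log^3S)$ iterations. With probability at least $1-1/S$, it uses $O(\log^2S)$ clusters in each of them.

For a partition, the MSC value at $e_i$ is $0$ unless coordinate $i$ is constant on every cluster. The ASCA strengthens the MSC by Inequality (15) of [6] for clusters $\gamma$ with $p(\gamma)>1-\tau$. At $e_i$, this inequality bounds the quantile from below by the mean of the $h=|\gamma|-S/2+1$ smallest values $c_i^s$, $s\in\gamma$. At least $h-1$ of these values are zero. The mean therefore exceeds $1/2$ only if $\gamma=\Gamma_i$.

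Any two clusters in a sequence of refinements are nested or disjoint, so at most one of the sets $\Gamma_i$ ever occurs. Even if all these inequalities are retained, the ASCA can stop only when $n-1$ coordinates are constant on every cluster. This requires at least $S/2$ clusters. The relaxation of [10] also needs $S/2$ groups, because it is vacuous with at most $\lfloor(1-\tau)S\rfloor=S/2-1$ groups; see the discussion after Remark 1 in [10].

**Remark 1.** The theorem is compatible with the other components of the ASCA.

- *Stronger relaxations.* In Line 4, we may minimize any function $\tilde v$ with $v_{\mathcal A}\le\tilde v\le v$ and use its minimum as the lower bound. Line 6 is unchanged. The proof still applies because Propositions 2 and 3 hold for every $x\in X$ and (11) remains valid.
- *Partitions.* Suppose that any two clusters of $\mathcal D$ are nested or disjoint, so that $m<2S$. Assign each scenario to the smallest member of $\mathcal A\cup\{\mathcal S_1,\dots,\mathcal S_T\}$ containing it. This gives a partition with at most $B+T$ clusters whose MSC objective is at least $v_{\mathcal A}$. Hence, only ordinary MSC problems have to be solved.
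- *Pure refinement.* If we also keep all clusters drawn earlier, these partitions refine one another as in [6]. With probability at least $1-\delta$, they have at most $T+2PB^*$ clusters up to iteration $j^*$. For $g=1$ and fixed $\delta$, this is $T+O(K^2H\log S)$.
- *Primal heuristics.* Any heuristic may update the incumbent. Suppose that a known point $\bar x$ and a set $\mathcal C\subseteq\mathcal D$ satisfy $v(\bar x)-\varepsilon|v(\bar x)|\le\min_Xv_{\mathcal C}$. If we start with the incumbent $\bar x$, part (b) with $g=1$ gives termination by iteration $j^*$ without Condition (8).

### 4.1. Application to the Maintenance Planning Problem

In the maintenance planning problem of [6], each intervention in a set $\mathcal I$ receives one of at most $T$ starting times. Hence, $\ln|X|\le|\mathcal I|\ln T$. The scenarios of each period are equiprobable, and the excess $\max\{0,q-\bar c_t^\top x\}$ is non-decreasing in $q$.

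Consider a partition $\mathcal C\subseteq\mathcal D$ with an average of $\bar k$ clusters per period. For $\eta\in(0,1]$, we apply Theorem 1 with $K=\bar kT$, $g=\lceil\eta T\rceil$, and $\delta=1/S$. After $O(\bar k\eta^{-1}\log m\log S)$ iterations, the algorithm has terminated or matched the bound of $\mathcal C$ up to $\eta W$ per period. With probability at least $1-1/S$, the average number of clusters per period up to that point is

$$O\Bigl(\frac{\bar k}{\eta}\Bigl(\frac{|\mathcal I|}{T}\log T+\log S\Bigr)\Bigr).$$

For fixed $\eta$ and $|\mathcal I|=O(T)$, the overhead is thus only logarithmic.

### 4.2. Application to the Portfolio Optimization Problem

Here, $T=1$, the set $X$ is a polytope in the unit simplex, and the costs are the negative returns. For equiprobable scenarios, we have $H=O(n\log S)$. If $K$ candidates form a $0$-decisive set, Algorithm 1 with $\varepsilon=0$ returns an optimal portfolio after $O(K\log m\log S)$ solves. With probability at least $1-1/S$, each MILP has $O(Kn\log S)$ binary variables.

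## 5. Lower Bounds

We now show that the factor $H$ in (10) and the factor $K$ in (9) are not artifacts of the analysis. An *oracle method* knows all data except the non-empty set $X\subseteq\{0,1\}^n$. It may use randomness and unlimited computation. In one *call*, it receives the lexicographically first minimizer over $X$ of a function of its choice. This includes all clustered problems used in [6] and in Algorithm 1.

At the end, the method outputs a set $\mathcal A$ of clusters. It *succeeds* if $\min_Xv_{\mathcal A}>v^*/2$. All instances in the next proposition have $T=1$, $\alpha=0$, $f(q)=q$, $\tau=1/2$, and equiprobable scenarios.

**Proposition 4.** *Consider an oracle method that makes at most $J\ge1$ calls.*

*(a) Let $k=\lceil\log_2(J+1)\rceil+2$, let $\ell\ge k$ be even, and let $1\le b\le2^\ell$. There is an instance with $n=\ell+b$, $H=O(\ell)$, and a $0$-decisive partition with at most $K=bk+2$ clusters, on which the probability of succeeding with at most $K\ell/(4k)$ clusters is at most $1/4$.*

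*(b) Let $M\ge K\ge2J+2$. There is an instance with $S=2M^2$ and a $0$-decisive partition with $K+2$ clusters, on which the probability of succeeding with at most $M$ clusters is at most $1/4$.*

*Proof.* In both parts, we choose $X$ at random and fix the random bits of the method. Averaging then yields a single instance.

(a) For $\beta\in\{1,\dots,b\}$ and $i\in\{1,\dots,\ell\}$, we introduce a regular scenario $(\beta,i)$ with cost vector $e_i+e_{\ell+\beta}$. We add $b\ell$ dummy scenarios whose cost coefficients are all $1$. Let $X_0$ consist of the points

$$x(R,\beta)=e_{\ell+\beta}+\sum_{i\in R}e_i,\qquad R\subseteq\{1,\dots,\ell\},\quad|R|=\ell/2.$$

We have $v=2$ on $X_0$. Choose a uniformly random $k$-element set $D_\beta\subseteq\{1,\dots,\ell\}$ for each $\beta$, and let

$$X=\{x(R,\beta)\in X_0:R\cap D_\beta\ne\emptyset\}.$$

A fixed point of $X_0$ lies outside $X$ with probability at most $2^{-k}$. Since $|X|\le b2^\ell$ and $N=2b\ell$, we have $H=O(\ell)$.

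Consider the partition consisting of the singletons $(\beta,i)$ with $i\in D_\beta$, the set of dummy scenarios, and the set of remaining scenarios if there are any. Its objective equals $2$ on $X$, so it is $0$-decisive.

For any $\mathcal A$, the inequality $v_{\mathcal A}(x(R,\beta))>1$ requires a regular scenario to lie in a cluster of cost greater than $1$. The cost vector of this cluster must be $e_i+e_{\ell+\beta}$ for some $i\in R$. Let $A_\beta$ be the set of indices $i$ for which $\mathcal A$ has a cluster with this cost vector.

Now run the method on $X_0$. If all answers lie in $X\subseteq X_0$, the run on $X$ is identical. If the output has at most $b\ell/2$ clusters, then $|A_\beta|\le\ell/2$ for some $\beta$. In this case, we fix a point $x(R,\beta)\in X_0$ with $R\cap A_\beta=\emptyset$. The output fails whenever this point lies in $X$.

Success with at most $b\ell/2$ clusters thus requires one of at most $J+1$ fixed points to lie outside $X$. This has probability at most $(J+1)2^{-k}\le1/4$. Finally, $K\le2bk$ gives $K\ell/(4k)\le b\ell/2$.

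(b) Let $n=M^2$. We use the regular scenarios $e_1,\dots,e_n$ and $n$ dummy scenarios as above. Let $X=\{e_i:i\in D\}$ for a uniformly random $K$-element set $D$. Then, $v=1$ on $X$. The singletons indexed by $D$, the set of dummy scenarios, and the set of remaining scenarios form a $0$-decisive partition.

A successful output contains a cluster with cost vector $e_i$ for every $i\in D$. A fixed output with at most $M$ clusters therefore succeeds with probability at most $(M/n)^K=n^{-K/2}$. Each call has at most $n$ possible answers, so there are at most $n^J$ outputs. The probability in question is at most $n^{J-K/2}\le1/n\le1/4$. □

In both constructions, the dictionary of Corollary 1 has $O(S)$ clusters. Part (a) shows that $\Omega(KH/\log(2J))$ clusters can be necessary. Thus, for $T=1$, the bound (10) is optimal up to a factor $O(\log S)$ among oracle methods with polynomially many calls. Part (b) shows that $\Omega(K)$ calls can be necessary even if $\sqrt{S/2}$ clusters are allowed.

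For $b\le\ell$, the factor in part (a) is of order $n/\log(2J)$. If we ignore the work between the solves, this order can be attained for every $T$. The argument adapts the halving method [9] in the sampled form of [4]. A related, nearly linear approximation barrier for succinctly described covering problems is studied in [13].

**Proposition 5.** *Let $X\subseteq\{0,1\}^n$, and let integers $K,h\ge1$ be given. Suppose that $\mathcal D$ contains an $\varepsilon$-decisive set of $K$ clusters. Then, a deterministic oracle method meets the stopping test of Algorithm 1 after solving at most $1+2^{n/h}K\ln m$ relaxations, each with at most $hK$ clusters.*

*Proof.* Let $\eta=2^{-n/h}$. We maintain a list $\mathcal V$, which initially contains all $K$-element subsets of $\mathcal D$. For $x\in\{0,1\}^n$, let $\theta(x)$ be the $\eta$-quantile of $v_{\mathcal C}(x)$ for a uniformly random $\mathcal C\in\mathcal V$.

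The probability that $h$ independent members of $\mathcal V$ all have a value below $\theta(x)$ is less than $\eta^h=2^{-n}$. Hence, there are $h$ members whose union $\mathcal A$ satisfies $v_{\mathcal A}\ge\theta$ on $\{0,1\}^n$. We find them by enumeration and compute a minimizer $x$ of $v_{\mathcal A}$ over $X$.

If the stopping test fails, we delete every $\mathcal C$ with $v_{\mathcal C}(x)\le v_{\mathcal A}(x)$ from $\mathcal V$. As in the proof of Theorem 1(c), no deleted set is $\varepsilon$-decisive, so $\mathcal V$ never becomes empty. At least a fraction $\eta$ of the list is deleted each time. Since initially $|\mathcal V|\le m^K$, the test fails at most $\eta^{-1}K\ln m$ times. □

For a budget of $J\ge(1+K\ln m)^2$ calls, we may choose $h=\lceil2n/\log_2J\rceil$. This matches Proposition 4(a) with $b\le\ell$ up to a constant factor.

## 6. Conclusion

We strengthened finite termination of adaptive scenario clustering to a guarantee relative to the best clustering for the given instance. The number of MILP solves and the number of clusters are both linear in the size of this clustering. For a single quantile term and dictionaries of polynomial size, both bounds are optimal up to logarithmic factors in the oracle model.

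The size guarantee is informative when $KH/g$ is small compared with $S$, and we have not tested the method numerically. It remains open whether the term $T\log N$ in (2) can be removed while keeping the work between the solves polynomial. It would also be interesting to know whether pure refinement along a hierarchy admits a bound that is nearly linear in $K$.
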